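\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algorithmic}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{alg}{Algorithm}

\def\Rset{\mathbb{R}}
\def\Nset{\mathbb{N}}
\def\Cset{\mathcal{C}}
\def\Iset{\mathcal{I}}
\def\Prob{\mathbb{P}}
\def\freg{f_{\rm reg}}
\def\fstb{f_{\rm stb}}
\def\Freg{\mathcal{F}_{\rm reg}}
\def\Fstb{\mathcal{F}_{\rm stb}}
\def\proof{\noindent\mbox{\bf{Proof}\ }}
\def\qed{\ \hfill $\square$\medskip}
\newcommand{\norm}[1]{\| #1 \|}

\begin{document}

\title{Exact adaptive set-point regulability of smooth discrete-time systems has no projective criterion and can be independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which discrete-time nonlinear systems with an unknown constant parameter admit an adaptive controller, when the state is measured exactly, there is no disturbance, and every causal controller is allowed.
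Two objectives are considered: reaching a set-point exactly in finite time, and global asymptotic stability for each parameter value.
Already for scalar $C^\infty$ systems with a parameter in $[0,1]$, neither objective has a necessary and sufficient condition that is projective.
This excludes every condition obtained from Borel relations by quantifying over numbers, sequences and continuous functions.
For each objective, a computable system is constructed for which the existence of a controller is independent of ZFC (if ZFC is consistent), although the task is easy once the parameter is known.
The independence persists for universally measurable and for randomized controllers.
For Borel controllers, no $\mathbf{\Pi}^1_2$ criterion exists.
In contrast, if a continuous system with a compact parameter set is only required to reach an open set from a compact set of initial states, then any deterministic controller that does so can be replaced by a finite decision tree that tolerates small disturbances.
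\end{abstract}

\paragraph*{keywords}
adaptive set-point regulation, discrete-time nonlinear systems, capability of feedback, descriptive set theory

\section{Introduction}
Most results of nonlinear adaptive control give conditions under which a particular design works \cite{KKK,Ho}.
Hanba \cite{Hanba} asked instead how little must be assumed for \emph{some} adaptive controller to exist.
He proved that a $C^1$ discrete-time system can be driven exactly to a target state if the target is reachable for each parameter value and an excitation signal is available.
Necessary and sufficient conditions are known in special cases.
A compact family of linear systems can be stabilized if and only if each of its members can \cite{FuBarmish,Shakouri}, and sharp thresholds on the growth or the slope of the nonlinearity have been found for several nonlinear families \cite{Guo,XieGuo,Liu}.
It is natural to hope that these are instances of one criterion, valid at least for smooth systems with finitely many unknown parameters.

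The objective of this paper is to prove that, in the disturbance-free setting of \cite{Hanba}, there is no such criterion.
For scalar $C^\infty$ systems with one unknown parameter in $[0,1]$, the existence of a causal controller that reaches the target exactly is not a projective property of the system.
The same is true of global asymptotic stabilization, when no uniformity in the parameter is demanded (Theorem~\ref{thm:nocriterion}).
Rank conditions, excitation conditions and the existence of continuous Lyapunov-like functions are all projective, and so is any finite combination of them.
Moreover, there are computable systems for which the usual axioms of mathematics (ZFC), if consistent, do not decide whether a controller exists, even if randomization is allowed (Theorem~\ref{thm:zfc}).
We also show where criteria do exist.
In a Denjoy--Carleman class, exact regulability is equivalent to reachability if the class is quasianalytic, and has no projective criterion otherwise (Theorem~\ref{thm:dc}).
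For continuous systems with a compact parameter set, regulation from a compact set to an open set, and uniform stabilization of a common equilibrium, are characterized by finite decision trees (Theorem~\ref{thm:finite}).

Algorithmic undecidability is familiar in control theory \cite{Blondel}, but it is compatible with the existence of criteria such as converse Lyapunov theorems.
Closer to our results are the independence of a learning problem from ZFC \cite{BenDavid}, and the dependence on set-theoretic axioms of the measurability of value functions in gambling problems and games \cite{MPS,Prikry}.
Building an unfavorable system step by step along the closed-loop trajectory is the method of \cite{XieGuo}, and \cite{Liu} reduces a stabilization problem to an infinite game.
We go in the opposite direction and realize games as control problems (Theorem~\ref{thm:game}).
The difficulty is that the opponent of the controller has only one move, the choice of a constant, on which the system depends smoothly.
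The controller, on the other hand, can retry forever, because the target is reachable from every state.
To our knowledge, no such realization has been given before.

\section{Definitions and notations}
We study the system
\begin{equation}
x(t+1)=f(x(t),u(t),\theta),
\label{eq:system}
\end{equation}
with state $x(t)\in\Rset^n$, input $u(t)\in\Rset^{n_u}$, and an unknown constant $\theta$ in a nonempty compact set $\Omega_\theta\subset\Rset^{n_\theta}$.
The function $f$ is continuous, and the target state is the origin.
We write $\Nset=\{0,1,\ldots\}$, and $B(x,r)$, $\overline{B}(x,r)$ for open and closed balls.

A \emph{controller} is an arbitrary sequence of maps $u(t)=\kappa_t(x(0),\ldots,x(t))$, as in \cite{XieGuo,Liu}.
It \emph{regulates} (\ref{eq:system}) if $\forall\theta$, $\forall x(0)$, $\exists t>0$, $x(t)=0$.
It \emph{stabilizes} (\ref{eq:system}) if, for each $\theta$, all solutions converge to zero and
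\[
\forall\varepsilon>0,\ \exists\delta>0,\quad \norm{x(0)}<\delta\Rightarrow\sup_t\norm{x(t)}<\varepsilon .
\]
The system is \emph{regulable} or \emph{stabilizable} if such a controller exists.
A controller is Borel, or universally measurable, if each $\kappa_t$ is.
(A map is universally measurable if it is measurable for the completion of every finite Borel measure. Such maps are closed under composition and are the standard policies of stochastic control \cite{Bertsekas}.)
A \emph{randomized controller} is a sequence of universally measurable maps $u(t)=\kappa_t(s,x(0),\ldots,x(t))$, where the \emph{seed} $s$ is uniformly distributed on $[0,1]$.
It has to attain the objective with probability one for each $\theta$ and $x(0)$.

The reachability hypothesis of \cite{Hanba} is the following.
\begin{asm}\label{asm:reach}
For each $\theta\in\Omega_\theta$ and each $x(0)$, there are $N>0$ and inputs $u(0),\ldots,u(N-1)$ such that
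\begin{enumerate}
\item $x(N)=0$,
\item the Jacobian of $x(N)$ with respect to these inputs has rank $n$.
\end{enumerate}
\end{asm}

Our examples belong to the Polish space $\mathcal{F}=C^\infty(\Rset^2\times[0,1])$ of scalar systems with $\Omega_\theta=[0,1]$, topologized by locally uniform convergence of all derivatives.
We use two subclasses.
\begin{itemize}
\item $\Freg$ consists of the perturbed integrators $f=H(x+u,\theta)$ with $\frac12\le\frac{\partial H}{\partial y}(y,\theta)\le\frac32$ and $H(y,\theta)=y$ for $|y|\ge14$.
They satisfy Assumption~\ref{asm:reach} with $N=1$.
\item $\Fstb$ consists of the systems with $|f(x,u,\theta)|\le2|x|$ that satisfy the first condition of Assumption~\ref{asm:reach} and such that, for each $\theta$, the origin is locally asymptotically stable with $u=0$ and globally asymptotically stable with a piecewise constant state feedback.
\end{itemize}

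A subset of a Polish space is \emph{analytic}, or $\mathbf{\Sigma}^1_1$, if it is a projection of a Borel set.
Complements of $\mathbf{\Sigma}^1_j$ sets are $\mathbf{\Pi}^1_j$, projections of $\mathbf{\Pi}^1_j$ sets are $\mathbf{\Sigma}^1_{j+1}$, and the sets in these classes are called \emph{projective}.
Thus a condition on $f$ is projective if it is built from Borel relations by finitely many quantifiers over Polish spaces, such as the spaces of parameters, of input sequences, or of continuous functions on a Euclidean space.
Each class is closed under continuous preimages, and $\mathbf{\Sigma}^1_j\not\subset\mathbf{\Pi}^1_j$ in every uncountable Polish space \cite[Section~37]{Kechris}.
The effective versions of these classes, defined by formulas without real parameters, are written $\Sigma^1_j$, $\Pi^1_j$ \cite[Chapter~25]{Jech}.

Let $\Cset=\{0,1\}^{\Nset}$.
For $a\in\Cset$, $a[j]$ is the $j$-th bit and $a|j$ is the word formed by the first $j$ bits.
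Finite tuples of elements of $\Cset$ are identified with elements of $\Cset$ by interleaving.
The map $\iota(a)=2\sum_j a[j]3^{-j-1}$ is a homeomorphism of $\Cset$ onto the ternary Cantor set.
The set $\Iset\subset\Cset$ of sequences with infinitely many ones is identified with $\Nset^{\Nset}$ by recording the number of zeros before the first one and between consecutive ones.
We fix a computable bijection $\langle\cdot,\cdot\rangle:\Nset^2\to\Nset$ and define a Borel map $D:\Cset\to\Cset$ by
\[
D(c)[l]=\limsup_{j\to\infty}c[\langle l,j\rangle].
\]

For $k\ge1$ and $A\subset\Cset^{2k}$, let $G(A)$ be the game in which players I and II alternately choose $a_1,b_1,\ldots,a_k,b_k\in\Cset$, and I wins if the resulting tuple is in $A$.
Player I has a winning strategy if
\begin{equation}
\exists a_1\,\forall b_1\cdots\exists a_k\,\forall b_k,\quad(a_1,b_1,\ldots,a_k,b_k)\in A .
\label{eq:sentence}
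\end{equation}
Otherwise, by the axiom of choice, II has a winning strategy $b_i=\tau_i(a^i)$, where $a^i=(a_1,\ldots,a_i)$.

\section{Main results}
We first treat exact regulation and stabilization, and turn to regulation to a neighborhood at the end of the section.

Fix $k$ and an analytic set $A\subset\Cset^{2k}$.
We construct two systems that admit a controller precisely when (\ref{eq:sentence}) is true.
The digits of the parameter hold tables that answer the moves of player I, together with a secret that the controller needs in full.
A play won by I discloses the whole secret, whereas any other play discloses finitely many bits of it.
Plays are checked through the following variant of the usual normal form of analytic sets.

\begin{lemma}\label{lem:normal}
For every analytic $A'\subset\Cset$, there is a continuous $\mu:\Cset^2\to\Cset$ such that
\[
y\in A'\iff\exists w\in\Cset,\ \mu(y,w)\in\Iset .
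\]
The witness $w$ can be selected as a universally measurable function of $y\in A'$.
If $A'$ is Borel, $\mu$ can be chosen so that the selection is Borel.
If $A'$ is $\Sigma^1_1$, $\mu$ can be chosen computable.
\end{lemma}

\proof
The set $A'$ is the projection of a relatively closed $F\subset\Cset\times\Iset$.
Write $F=(\Cset\times\Iset)\cap\bigcap_jF_j$ with a decreasing sequence of clopen sets $F_j\subset\Cset^2$.
Let $\mu(y,w)[j]$ be $w[j]$ if $(y,w)\in F_j$, and zero otherwise.
Then $\mu(y,w)\in\Iset$ if and only if $(y,w)\in F$.
The selection is given by the Jankov--von Neumann theorem \cite[18.1, 21.10]{Kechris}.
If $A'$ is Borel, $F$ can be chosen to project injectively, and the inverse of the projection is Borel \cite[13.7, 15.2]{Kechris}.
If $A'$ is $\Sigma^1_1$, $F$ can be taken to be the set of branches of a computable tree \cite[Chapter~25]{Jech}.
We then let $F_j$ state that the finite sequence of integers coded by $w|j$, paired with the initial segment of $y$ of the same length, is in the tree.
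\qed

Let $\mu$ be the map of Lemma~\ref{lem:normal} for the analytic set
\[
A'=\{(a,c)\in\Cset^k\times\Cset^k:(a_1,D(c_1),\ldots,a_k,D(c_k))\in A\}.
\]
By a computable enumeration of the bits, we regard $p\in\Cset$ as a tuple
\[
p=(\sigma_1,\ldots,\sigma_k,\omega,\zeta),
\]
where each table $\sigma_i$ assigns a bit to every finite binary word, and $(\omega,\zeta)\in\Cset^2$ is the secret.
The \emph{response} of $p$ to a \emph{query} $v=(a_1,\ldots,a_k,w)\in\Cset$ is
\[
R(v,p)=(c_1,\ldots,c_k,\lambda),\qquad c_i[j]=\sigma_i(a^i|j),
\]
where $\lambda$ is obtained from $\mu((a,c),w)$ by overwriting its successive ones with the successive bits of $(\omega,\zeta)$.
The map $R:\Cset^2\to\Cset$ is continuous.

Next, we pass to smooth functions.
Fix a $C^\infty$ function $\psi:\Rset\to[0,1]$ that is one on $[-1,1]$ and zero outside $(-2,2)$, and let $\eta=1-\psi$.
For a word $\pi$ of length $l$, let $y_\pi$ be the midpoint of the corresponding interval of length $3^{-l}$ in the construction of $\iota(\Cset)$, and let $\chi_\pi(y)=\psi(2\cdot3^l(y-y_\pi))$.
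This function is one on that interval, and $\chi_\pi\chi_{\pi'}=0$ for distinct words of the same length.
If $\phi:\Cset\to[0,1]$ depends only on the first $l$ bits, we call $\sum_{|\pi|=l}\phi(\pi)\chi_\pi$ its \emph{extension} of level $l$.
It takes values in $[0,1]$ and equals $\phi(p)$ at $\iota(p)$.
Functions on $\Cset^2$ are extended in the same way with the products $\chi_\pi(y)\chi_{\pi'}(\theta)$.

Let $E_j(\zeta)=2^{-i}$, where $i$ is the largest index with $i\le j$ and $\zeta[i]=1$, and let $E_j(\zeta)=0$ if there is no such index.
Thus $E(\zeta)=\lim_jE_j(\zeta)$ is $2^{-i}$ if $\zeta$ has a last one, at the position $i$, and is zero otherwise.
Let $d_j(\theta)$ and $e_j(\theta)$ be extensions of $p\mapsto\omega[j]$ and $p\mapsto E_j(\zeta)$.
Let $R_j(y,\theta)$ be an extension of $(v,p)\mapsto R(v,p)[j]$ of level at least $j$.
Define
\begin{align*}
\rho_j(\theta)&=1-\sum_{|\pi|=j}\chi_\pi(\theta),\qquad
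\xi_j(\theta)=\sum_{i<j}\epsilon_id_i(\theta),\\
g_j(y,\theta)&=R_j(y,\theta)+\rho_j(\theta)\bigl(\psi(4y-8)+\theta\,\psi(4y-12)\bigr),\\
h_j(y,\theta)&=d_j(\theta)\,\psi\bigl(2^j(y-\xi_j(\theta))\bigr),\\
q_j(x,\theta)&=\eta(2^jx^2)\,\eta\bigl(2^j(x^2-e_j(\theta))\bigr)+\rho_j(\theta).
\end{align*}
The functions $g_j,h_j,q_j$ involve only $\epsilon_0,\ldots,\epsilon_{j-1}$, and each of their derivatives is bounded on $\Rset\times[-1,2]$.
Hence we can choose positive rationals $\epsilon_j\le2^{-j-3}$ inductively so that $\epsilon_j\le\epsilon_{j-1}/3$ for $j\ge1$, and all derivatives of orders $0,\ldots,j+1$ of $\epsilon_jg_j$, $\epsilon_jh_j$, $\epsilon_jq_j$ are bounded there by $2^{-j-3}$.
Let
\[
g=\sum_j\epsilon_jg_j,\quad h=y-\sum_j\epsilon_jh_j,\quad q=\sum_j\epsilon_jq_j,\quad
\rho=\sum_j\epsilon_j\rho_j,\quad\xi=\sum_j\epsilon_jd_j .
\]
The functions $g$, $h-y$ and $q$ are smooth, and they and their first derivatives are bounded by $\frac14$.
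For $\theta\in[0,1]$, we have $g\ge0$ and $q\ge0$.
Moreover, $g=0$ for $y\notin(-1,4)$, and $h=y$ for $|y|\ge3$.

\begin{lemma}\label{lem:functions}
Let $\theta\in[0,1]$ and $v,p\in\Cset$.
\begin{enumerate}
\item $g(2,\theta)=\rho(\theta)$ and $g(3,\theta)=\theta\rho(\theta)$, and $\rho(\theta)=0$ if and only if $\theta\in\iota(\Cset)$.
\item The number $g(\iota(v),\iota(p))$ determines $R(v,p)$.
If $y\notin\iota(\Cset)$, then $g(y,\iota(\cdot))$ is locally constant.
\item The only zero of $h(\cdot,\theta)$ is $\xi(\theta)$.
If $y\ne\xi(\iota(p))$, then $h(y,\iota(\cdot))$ is constant near $p$.
\item If $x^2=E(\zeta)$, then $q(x,\iota(p))=0$.
If $x\ne0$ and $x^2\ne E(\zeta)$, then $q(x,\iota(\cdot))$ is a positive constant near $p$.
\end{enumerate}
\end{lemma}

\proof
Every $\rho_j$ vanishes on $\iota(\Cset)$, and at a point outside $\iota(\Cset)$, all $\chi_\pi$ with sufficiently long $\pi$ vanish.
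Since $R_j=0$ for $y\ge\frac32$, this gives the first assertion.
It also shows that, for $y\notin\iota(\Cset)$, $g(y,\iota(\cdot))$ is a finite sum of locally constant functions.
Furthermore, $g(\iota(v),\iota(p))=\sum_j\epsilon_jR(v,p)[j]$, and this sum determines its bits because $\epsilon_{j+1}\le\epsilon_j/3$.

Since $0\le\xi-\xi_j\le2^{-j}$, we have $h_j(\xi(\theta),\theta)=d_j(\theta)$, and hence $h(\xi(\theta),\theta)=0$.
The zero is unique because $h$ is strictly increasing in $y$.
If $y\ne\xi(\iota(p))$, then $|y-\xi_j(\iota(p'))|$ is bounded away from zero for large $j$ and $p'$ near $p$.
Hence only finitely many $h_j(y,\iota(\cdot))$ are nonzero near $p$, and each of them is locally constant.

If $x^2=E(\zeta)=2^{-i}$, the first factor in $q_j$ vanishes for $j\le i$ and the second for $j\ge i$.
If $x=0$, the first factor always vanishes.
Suppose now that $x\ne0$ and $x^2\ne E(\zeta)$.
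Choose $\gamma>0$ and $J$ such that
\[
|x^2-E_J(\zeta)|\ge\gamma,\qquad x^2-2^{-J}\ge\gamma,\qquad2^J\gamma\ge2 .
\]
If $\zeta'$ agrees with $\zeta$ up to the index $J$, then for $j\ge J$, $E_j(\zeta')$ either equals $E_J(\zeta)$ or lies in $[0,2^{-J}]$.
In both cases $q_j=1$.
The terms with $j<J$ depend only on the common bits.
\qed

The two systems are
\begin{align}
\freg(x,u,\theta)&=h(x+u,\theta)+g(x+u-10,\theta),\label{eq:freg}\\
\fstb(x,u,\theta)&=x\,m(x,u,\theta),\label{eq:fstb}
\end{align}
where, with $\ell(y)=\psi(y)/(1+y^2)$,
\[
m=1-\psi(u)q(x,\theta)+g(u-10,\theta)+\psi(u-20)-\eta(x)\,\ell(h(u-30,\theta)).
\]
Clearly $\freg\in\Freg$, and $\freg=0$ if and only if $x+u=\xi(\theta)$.
The four nonconstant terms of $m$ are supported in disjoint intervals of $u$, and $\ell(y)=1$ only for $y=0$.
Hence $0\le m\le2$, and
\begin{equation}
m=0\ \Rightarrow\ u=30+\xi(\theta),\qquad\quad|x|\le1\ \Rightarrow\ m\ge1-q(x,\theta).
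\label{eq:m}
\end{equation}
Let $r(\theta)=\sqrt{E(\zeta)}$ if $\theta=\iota(p)$ and $E(\zeta)>0$, and let $r(\theta)=1$ otherwise.
By Lemma~\ref{lem:functions} and $q\ge\rho$, we have $0<q(x,\theta)\le\frac14$ for $0<|x|<r(\theta)$.
Therefore, with $u=0$, solutions starting in this region tend monotonically to zero.
The input $u=20$ doubles the state, and $u=30+\xi(\theta)$ sends every $x$ with $|x|\ge2$ to zero.
Thus the origin is reachable from every state, and the feedback
\begin{equation}
u=\begin{cases}0,&|x|<r(\theta),\\20,&r(\theta)\le|x|<2,\\30+\xi(\theta),&|x|\ge2\end{cases}
\label{eq:feedback}
\end{equation}
makes it globally asymptotically stable.
This shows that $\fstb\in\Fstb$.

For $y\in[0,3]$, a controller can \emph{read} $g(y,\theta)$ in one step.
In (\ref{eq:freg}), the input $u=y+10-x$ gives the next state $y+10+g(y,\theta)$.
In (\ref{eq:fstb}), the input $u=y+10$ gives $x(1+g(y,\theta))$.
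The case $x(0)=0$ of (\ref{eq:fstb}) needs no control, because the state then stays at zero.
Given a winning strategy of player I, our controller is as follows.
On any history that it cannot decode, it applies $u=0$.

\begin{alg}\label{alg:play}\rm
\ \\
\noindent{\bf(Initialization)}
Read $g(2,\theta)$ and $g(3,\theta)$.
If $g(2,\theta)>0$, compute $\theta=g(3,\theta)/g(2,\theta)$ and go to (Control).

\noindent{\bf(Loop)}
\begin{algorithmic}
\FOR{$i=1,\ldots,k$}
\STATE Let $a_i$ be the move of player I after $b_1,\ldots,b_{i-1}$;
\STATE Read $g(\iota(a_1,\ldots,a_i,0,\ldots,0),\theta)$ and decode $c_i$;
\STATE Let $b_i=D(c_i)$;
\ENDFOR
\STATE Select $w$ with $\mu((a,c),w)\in\Iset$;
\STATE Read $g(\iota(a_1,\ldots,a_k,w),\theta)$ and decode $(\omega,\zeta)$;
\end{algorithmic}

\noindent{\bf(Control)}
From now on, apply $u=\xi(\theta)-x$ to (\ref{eq:freg}), or the feedback (\ref{eq:feedback}) to (\ref{eq:fstb}).
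\end{alg}

For the converse, suppose that player II has a winning strategy $\tau$.
This strategy may be far too complicated to be stored in $p$.
We store only the part of it that a given controller asks for, using the fact that $D$ ignores any finite number of bits.

Deterministic and randomized controllers are treated together.
In the randomized case, $(S,\Prob)$ is $[0,1]$ with Lebesgue measure, and each $\tau_i$ is assumed to be universally measurable.
In the deterministic case, $S$ is a single point.
All measures that appear below are then concentrated at one point, so that no assumption on $\tau$ or on the controller is needed.

A \emph{commitment} $\Gamma$ consists of compact, possibly empty, sets $K_1,\ldots,K_k\subset\Cset$ and an assignment of values to the bits $\sigma_i(a|j)$ ($a\in K_i$, $j\in\Nset$) and to finitely many other bits of $p$, such that
\begin{equation}
\forall i,\ \forall a\in K_i,\quad D\bigl((\sigma_i(a|j))_{j\in\Nset}\bigr)=\tau_i(a).
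\label{eq:commit}
\end{equation}
To \emph{extend} $\Gamma$ is to enlarge the sets and the assignment.
The set $[\Gamma]$ of all $p$ that agree with the assignment is nonempty and compact.
We denote by $\zeta_\Gamma$ the sequence $\zeta$ that agrees with the assignment and is zero at all unassigned positions.

\begin{lemma}\label{lem:step}
Let $f$ be $\freg$ or $\fstb$, let $\Gamma$ be a commitment, and let $x,u$ be measurable real functions on a measurable set $S_0\subset S$.
If $f=\fstb$, assume that $x^2>E(\zeta_\Gamma)$ on $S_0$.
Then, $\forall\varepsilon>0$, there are an extension $\Gamma'$ of $\Gamma$ with $\zeta_{\Gamma'}=\zeta_\Gamma$ and a measurable $S_1\subset S_0$ with $\Prob(S_0\setminus S_1)<\varepsilon$ such that, for each $s\in S_1$, the value $f(x(s),u(s),\iota(p))$ is nonzero and independent of $p\in[\Gamma']$.
\end{lemma}

\proof
Let $y_g(s)$ and $y_h(s)$ be the first arguments of $g$ and $h$ in the formula for $f$.
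On the set of seeds with $y_g\in\iota(\Cset)$, write $y_g=\iota(a_1,\ldots,a_k,w)$, and let $\nu_i$ be the image under $a^i$ of the restriction of $\Prob$ to this set.
By Lusin's theorem, there is a compact $K_i'\subset\Cset\setminus K_i$ on which $\tau_i$ is continuous and such that
\[
\nu_i\bigl(\Cset\setminus(K_i\cup K_i')\bigr)<\frac{\varepsilon}{2k}.
\]
Because $K_i$ and $K_i'$ are disjoint and compact, only finitely many words are initial segments of points of both.
Hence $\sigma_i(\pi)$ is unassigned for all but finitely many initial segments $\pi$ of points of $K_i'$.
For each unassigned such $\pi$, write its length as $\langle l,j\rangle$, choose $a_\pi\in K_i'$ beginning with $\pi$, and assign $\sigma_i(\pi)=\tau_i(a_\pi)[l]$.
By the continuity of $\tau_i$ on $K_i'$,
\[
\forall a\in K_i',\ \forall l,\quad\lim_{j\to\infty}\sigma_i(a|\langle l,j\rangle)=\tau_i(a)[l].
\]
Thus (\ref{eq:commit}) holds on $K_i\cup K_i'$, and we obtain a commitment $\Gamma''$.
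Discard the seeds for which $y_g\in\iota(\Cset)$ and some $a^i$ is outside $K_i\cup K_i'$.
Their probability is less than $\varepsilon/2$.

For every remaining seed, $g(y_g,\iota(\cdot))$ is locally constant on $[\Gamma'']$.
If $y_g\notin\iota(\Cset)$, this is contained in Lemma~\ref{lem:functions}.
Otherwise, $c_1,\ldots,c_k$ are the same for all $p\in[\Gamma'']$, and $D(c_i)=\tau_i(a^i)$.
Since $\tau$ is winning, $(a,c)\notin A'$.
Hence $\mu((a,c),w)$ has finitely many ones, and on $[\Gamma'']$ the response depends only on finitely many bits of the secret.

Only finitely many bits of $\omega$ are assigned, distinct $\omega$ give distinct values of $\xi$, and the distribution of $y_h$ has at most countably many atoms.
Therefore, there is $p^0\in[\Gamma'']$ whose last component is $\zeta_\Gamma$ and for which the event $y_h=\xi(\iota(p^0))$ has probability zero.
Discard this event as well.
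For every remaining seed, $f(x,u,\iota(p^0))\ne0$ by the description of the zeros of $\freg$ and by (\ref{eq:m}).
By Lemma~\ref{lem:functions} and the preceding paragraph, $f(x,u,\iota(\cdot))$ is constant on
\[
\{p\in[\Gamma'']:p|J=p^0|J\}
\]
for some $J$ depending on the seed.
For fixed $J$, this constancy is a closed condition on $(x,u)$.
It thus defines measurable sets of seeds, which increase with $J$ and exhaust the remaining seeds.
Take $J$ so large that the probability of the remaining seeds not covered is less than $\varepsilon/2$, and obtain $\Gamma'$ from $\Gamma''$ by assigning the first $J$ bits as in $p^0$.
\qed

\begin{theorem}\label{thm:game}
For every $k\ge1$ and every analytic $A\subset\Cset^{2k}$, the systems $\freg\in\Freg$ and $\fstb\in\Fstb$ have the following properties.
\begin{enumerate}
\item If player I wins $G(A)$, then Algorithm~\ref{alg:play} regulates $\freg$ within $k+4$ steps, and stabilizes $\fstb$ with inputs in $[0,31]$.
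\item If player II wins $G(A)$, then for every controller and every $x(0)\ne0$, there is a parameter for which the state of $\freg$ never equals zero, and there is a parameter for which the state of $\fstb$ does not converge to zero.
\item If player II has a universally measurable winning strategy, then the conclusion of the second assertion holds with positive probability for every randomized controller.
\end{enumerate}
\end{theorem}

\proof
Suppose that I wins.
If $\theta\notin\iota(\Cset)$, the initialization finds $\theta$.
Otherwise $\theta=\iota(p)$, and the loop produces a play that follows the winning strategy, so that $(a,c)\in A'$ and $w$ exists.
Because $c_i$ depends on the query only through $a^i$, the last query yields the same $c_1,\ldots,c_k$ as the earlier ones.
The controller knows the infinitely many positions of the ones of $\mu((a,c),w)$, and finds $(\omega,\zeta)$ at these positions of $\lambda$.
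In either case, $\xi(\theta)$ and $r(\theta)$ are known after at most $k+3$ steps.
One more step regulates $\freg$.
For $\fstb$, the feedback (\ref{eq:feedback}) gives convergence.
Each reading at most doubles the state, so $2^{k+3}|x(0)|<r(\theta)$ implies $|x(t)|\le2^{k+3}|x(0)|$ for all $t$.
This proves the first assertion.

We prove the other two together, beginning with $\freg$.
Starting from the empty commitment, apply Lemma~\ref{lem:step} to $x(t),u(t)$ with $\varepsilon=2^{-t-2}$, for $t=0,1,\ldots$ in turn.
At each stage, for the seeds retained so far, the history up to time $t$ is the same for all $p$ allowed by the current commitment.
Hence $x(t)$ and $u(t)$ are measurable functions of the seed alone, as the lemma requires.
By compactness, some $p$ is allowed by all the commitments.
For $\theta=\iota(p)$, the state never vanishes with probability at least $\frac12$.

For $\fstb$, we argue by contradiction.
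Suppose that, for every $\theta$, $x(t)\to0$ with probability one.
Let us call $(\Gamma,S',T)$ \emph{settled} if $T:S'\to\Nset$ is measurable and, for each $s\in S'$, the states $x(0),\ldots,x(T(s))$ are nonzero and independent of $p\in[\Gamma]$.
We claim that, for every settled triple and every $\varepsilon>0$, there is a settled triple $(\Gamma',S'',T')$ such that $\Gamma'$ extends $\Gamma$, $S''\subset S'$, $\Prob(S'\setminus S'')<3\varepsilon$, and
\begin{equation}
\forall s\in S'',\ \exists t,\quad T(s)\le t<T'(s)\ \mbox{ and }\ |x(t)|>1 .
\label{eq:excursion}
\end{equation}

Choose $i$ beyond all assigned positions of $\zeta$ and so large that the set $U_0=\{s\in S':x(T)^2>2^{-i}\}$ satisfies $\Prob(S'\setminus U_0)<\varepsilon$.
Obtain $\Gamma_0$ from $\Gamma$ by assigning $\zeta[i]=1$, so that $E(\zeta_{\Gamma_0})=2^{-i}$.
Suppose inductively that $(\Gamma_j,U_j,T+j)$ is settled, $\zeta_{\Gamma_j}=\zeta_{\Gamma_0}$, and $x(T+j)^2>2^{-i}$ on $U_j$.
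Apply Lemma~\ref{lem:step} to $x(T+j),u(T+j)$ on $U_j$, with the tolerance $2^{-j-1}\varepsilon$, to obtain $\Gamma_{j+1}$.
Split the retained seeds into the set $V_j$ on which $|x(T+j)|>1$ and the rest $U_{j+1}$.
On $U_{j+1}$, the next state can be computed with a $p\in[\Gamma_{j+1}]$ whose last component is $\zeta_{\Gamma_0}$.
For this $p$, the function $q(\cdot,\iota(p))$ vanishes at $\pm2^{-i/2}$ and has slope at most $\frac14$.
With $x=x(T+j)$, (\ref{eq:m}) gives
\[
|x(T+j+1)|\ge|x|-q(x,\iota(p))\ge|x|-\tfrac14\bigl(|x|-2^{-i/2}\bigr)>2^{-i/2},
\]
and the induction continues.

For $p\in\bigcap_j[\Gamma_j]$ and $s\in\bigcap_jU_j$, the state does not converge to zero.
By our supposition, $\Prob(\bigcap_jU_j)=0$, and hence $\Prob(U_J)<\varepsilon$ for some $J$.
The claim holds with $\Gamma'=\Gamma_J$, $S''=V_0\cup\cdots\cup V_{J-1}$, and $T'=T+j+1$ on $V_j$.

Now start from the empty commitment with $S'=S$ and $T=0$, and apply the claim repeatedly, with a total loss of probability less than $\frac12$.
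Let $p$ be allowed by all the resulting commitments.
By (\ref{eq:excursion}), for $\theta=\iota(p)$ we have $|x(t)|>1$ infinitely often with probability greater than $\frac12$, a contradiction.
\qed

The case $A=\emptyset$ already shows that the excitation signal cannot simply be dropped from Theorem~1 of \cite{Hanba}.
The next theorem shows that no projective hypothesis put in its place can be both necessary and sufficient.

\begin{theorem}\label{thm:nocriterion}
There is no projective set $\mathcal{P}\subset\mathcal{F}$ such that a system in $\Freg$ is regulable if and only if it belongs to $\mathcal{P}$.
There is no projective set $\mathcal{P}\subset\mathcal{F}$ such that a system in $\Fstb$ is stabilizable if and only if it belongs to $\mathcal{P}$.
If only Borel controllers are admitted, both statements hold with ``$\mathbf{\Pi}^1_2$'' in place of ``projective.''
\end{theorem}

\proof
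Suppose that such a $\mathcal{P}$ exists and is $\mathbf{\Pi}^1_l$.
Take a projective $Q\subset\Cset$ that is not $\mathbf{\Pi}^1_l$.
For some $k$ and some analytic $A\subset\Cset\times\Cset^{2k}$, $Q$ is the set of all $z$ whose section $A_z$ satisfies (\ref{eq:sentence}).
Apply Lemma~\ref{lem:normal} with $z$ as an additional variable, and construct the systems $\freg^z$ and $\fstb^z$ for the games $G(A_z)$.

Each bit of the response depends on finitely many bits of $(z,v,p)$.
Hence the level of $R_j$ can be chosen independently of $z$, and $R_j$ then depends on finitely many bits of $z$.
For each $j$, only finitely many functions $g_j$ occur, so the weights $\epsilon_j$ can also be chosen independently of $z$.
The series converge with all derivatives uniformly in $z$, and therefore $z\mapsto\freg^z$ and $z\mapsto\fstb^z$ are continuous maps into $\mathcal{F}$.
By Theorem~\ref{thm:game}, $Q$ is the preimage of $\mathcal{P}$ under one of them.
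Thus $Q$ is $\mathbf{\Pi}^1_l$, a contradiction.

For Borel controllers, let $l=2$ and take $Q$ in $\mathbf{\Sigma}^1_2$.
Then we can take $k=1$ and $A$ Borel.
If $z\in Q$, Algorithm~\ref{alg:play} uses a constant $a_1$ and the Borel selection of Lemma~\ref{lem:normal}.
All its other operations are Borel, so it is a Borel controller.
If $z\notin Q$, there is no controller at all.
The same contradiction follows.
\qed

The existence of a continuous function on a Euclidean space that satisfies given continuous inequalities involving $f$ is an analytic condition, and hence $\mathbf{\Pi}^1_2$.
Thus, even for Borel controllers, there is no converse Lyapunov theorem of this form for either objective.

We next choose a particular game.
For $\alpha,\beta\in\Nset^{\Nset}$, write $\alpha\le^*\beta$ if $\alpha(j)\le\beta(j)$ for all large $j$.
Let $L$ be G\"odel's constructible universe, and consider the statement
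\begin{equation}
\exists\alpha\in\Nset^{\Nset},\ \forall\beta\in\Nset^{\Nset}\cap L,\quad\alpha\not\le^*\beta .
\label{eq:unbounded}
\end{equation}
We use the following classical facts \cite[Chapters~13--15 and 25]{Jech}.
The set $\Nset^{\Nset}\cap L$ is $\Sigma^1_2$, provably in ZFC.
The axiom $V=L$ is consistent relative to ZFC; it implies the continuum hypothesis and makes (\ref{eq:unbounded}) false.
Adding a Cohen real makes (\ref{eq:unbounded}) true, so (\ref{eq:unbounded}) is also consistent relative to ZFC.
We call a system \emph{computable} if one program evaluates $f$ and its derivatives to any prescribed accuracy.

\begin{theorem}\label{thm:zfc}
There are computable systems $\freg\in\Freg$ and $\fstb\in\Fstb$ for which ZFC proves the following.
\begin{enumerate}
\item If (\ref{eq:unbounded}) holds, then $\freg$ is regulated and $\fstb$ is stabilized by universally measurable controllers.
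\item If (\ref{eq:unbounded}) fails, then no controller regulates $\freg$ or stabilizes $\fstb$.
\item If $V=L$, then no randomized controller does so either.
\end{enumerate}
Hence, if ZFC is consistent, the regulability of $\freg$ and the stabilizability of $\fstb$ are independent of ZFC, for each of the classes of arbitrary, universally measurable, and randomized controllers.
\end{theorem}

\proof
For $a\in\Iset$, let $\alpha_a\in\Nset^{\Nset}$ be the corresponding function, and let $\alpha_a=0$ for $a\notin\Iset$.
There is a $\Pi^1_1$ set $P\subset\Cset^2$ such that $\alpha_{b'}\in L$ if and only if $\exists b''$, $(b',b'')\in P$.
Let $k=1$, write the move of II as $b=(b',b'')$, and let
\[
A=\{(a,b):b\notin P\ \mbox{ or }\ \alpha_a\not\le^*\alpha_{b'}\}.
\]
Player I wins $G(A)$ if and only if (\ref{eq:unbounded}) holds.

The set $A$ is $\Sigma^1_1$, and so is $A'$, because $D$ is arithmetically defined.
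Hence $\mu$ and $R$ can be taken computable, and the levels of the extensions can be computed.
Take $\psi$ computable together with its derivatives.
Then bounds on the derivatives of $g_j,h_j,q_j$, and hence the weights $\epsilon_j$, can be computed.
The series have explicit tail bounds, so both systems are computable.

If (\ref{eq:unbounded}) holds, Algorithm~\ref{alg:play} uses a constant $a_1$, Borel operations, and the selection of Lemma~\ref{lem:normal}.
It is therefore universally measurable, which proves the first assertion.
The second follows from Theorem~\ref{thm:game}.

Suppose that $V=L$.
Enumerate $P$ as $(b_\gamma)_{\gamma<\aleph_1}$, and let $\tau(a)$ be the first $b_\gamma$ with $\alpha_a\le^*\alpha_{b'_\gamma}$.
It exists because $\alpha_a\in L$, and $\tau$ is a winning strategy of II.
Let $\nu$ be a finite Borel measure on $\Cset$, and choose $\beta$ with
\[
\forall j,\quad\nu\{a:\alpha_a(j)>\beta(j)\}\le2^{-j}.
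\]
By the Borel--Cantelli lemma, $\alpha_a\le^*\beta$ for $\nu$-almost all $a$.
Since $\beta\in L$, we have $\beta=\alpha_{b'_\gamma}$ for some $\gamma<\aleph_1$.
Outside a null set, $\tau$ thus takes only the countably many values with index at most $\gamma$, and it takes each of them on a Borel set.
Hence $\tau$ is universally measurable, and Theorem~\ref{thm:game} gives the third assertion.
\qed

Theorem~\ref{thm:zfc} does not extend to Borel controllers.
For a computable system, the existence of a Borel controller is a $\Sigma^1_2$ statement about Borel codes.
By Shoenfield's absoluteness theorem \cite[Chapter~25]{Jech}, it has the same truth value as in $L$.

The construction rests on the cutoff function $\psi$.
For exact regulation, the availability of such a function marks the boundary of the phenomenon.
Let $M=(M_j)_{j\in\Nset}$ be a positive logarithmically convex sequence.
The Denjoy--Carleman class $C_M$ consists of the smooth functions $\phi$ that satisfy, on each compact set and for some constant $c$, $|\partial^\alpha\phi|\le c^{|\alpha|+1}\alpha!\,M_{|\alpha|}$ for all multi-indices $\alpha$.
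It contains the real analytic functions and is closed under products and composition.
It is quasianalytic if and only if
\begin{equation}
\sum_j\frac{M_j}{(j+1)M_{j+1}}=\infty,
\label{eq:dc}
\end{equation}
and otherwise it contains cutoff functions \cite{BM,Hormander}.
For example, (\ref{eq:dc}) holds for the real analytic class and fails for the Gevrey classes of order greater than one.
The first half of the next theorem is a descending chain argument of the kind used in \cite{Sontag}.

\begin{theorem}\label{thm:dc}
If (\ref{eq:dc}) holds, and the functions $f(x,u,\cdot)$ are of class $C_M$ on a fixed open neighborhood of $\Omega_\theta$, then (\ref{eq:system}) is regulable if and only if the first condition of Assumption~\ref{asm:reach} holds.
If (\ref{eq:dc}) fails, then Theorems~\ref{thm:game} and \ref{thm:nocriterion} hold with $\Freg$ and $\Fstb$ restricted to systems of class $C_M$.
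\end{theorem}

\proof
Suppose that (\ref{eq:dc}) holds.
The necessity is obvious.
For the sufficiency, use Algorithm~1 of \cite{Hanba} without its excitation phase.
That is, choose $\theta_j$ in the set $Z_j\subset\Omega_\theta$ of parameters consistent with the data, and apply inputs that would drive the current state to zero if $\theta_j$ were true.
If the state misses zero, then $\theta_j\in Z_j\setminus Z_{j+1}$.
By \cite[Theorem~6.1]{BM}, a decreasing sequence of sets, each the common zero set of finitely many functions of a quasianalytic Denjoy--Carleman class, is eventually constant on every compact set.
(If $C_M$ is not closed under differentiation, one applies it to the union of the shifted classes, as in \cite[Section~4]{BM}.)
Hence there are only finitely many misses.

Suppose that (\ref{eq:dc}) fails.
Then $\Lambda_j=M_j/M_{j+1}$ is nonincreasing and tends to zero.
By dominated convergence, there are $\delta_i>0$ with $\sum_j\min\{\Lambda_j,\delta_i\}/(j+1)\le2^{-i}$.
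The sequence $\Lambda_j'=\sum_i\min\{\Lambda_j,\delta_i\}$ is nonincreasing, $\sum_j\Lambda_j'/(j+1)<\infty$, and $\Lambda_j'/\Lambda_j\to\infty$.
Define $M'$ by $M_0'=1$ and $M_j'/M_{j+1}'=\Lambda_j'$.
Then $C_{M'}$ is not quasianalytic, and $(M_j'/M_j)^{1/j}\to0$.
Choose $\psi\in C_{M'}$.
The functions $g_j,h_j,q_j$ belong to $C_{M'}$ and do not depend on their first variable when its modulus is large.
Hence the norm
\[
\sup_\alpha\ \sup_{\Rset\times[-1,2]}\frac{|\partial^\alpha\phi|}{\alpha!\,M_{|\alpha|}}
\]
is finite for each of them.
Choose the weights so small that the series also converge in this norm.
In the proof of Theorem~\ref{thm:nocriterion}, this can still be done independently of $z$.
Then $g,h,q$, and therefore $\freg$ and $\fstb$, are of class $C_M$.
\qed

Finally, we consider the second problem of \cite{Hanba}, in which only a neighborhood of the target has to be reached.
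We return to a general continuous $f$ and make no assumption on excitation.
Let $X_0\subset\Rset^n$ be compact, and let $\mathcal{N},\mathcal{W}\subset\Rset^n$ be open; $\mathcal{W}=\Rset^n$ is allowed.
A solution \emph{succeeds} at time $T$ if $x(T)\in\mathcal{N}$ and $x(t)\in\mathcal{W}$ for all $t<T$.
A \emph{$\delta$-perturbed solution} with nominal parameter $\theta\in\Omega_\theta$ satisfies
\[
\norm{x(t+1)-f(x(t),u(t),\theta(t))}\le\delta,\quad
\norm{\theta(t)-\theta}\le\delta,\quad
\norm{\widehat{x}(t)-x(t)}\le\delta,
\]
where $\theta(t)\in\Omega_\theta$ and the controller sees $\widehat{x}(t)$ instead of $x(t)$.

A \emph{decision tree} is defined recursively.
It is either the instruction to stop, or a rational input together with a finite list of open balls with rational centers and radii, each carrying a decision tree.
In the latter case, the input is applied, and control passes to the tree of the first ball that contains the next measurement.
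A \emph{finite controller} is such a list of balls and trees, applied to the initial measurement.
A tree or a finite controller succeeds along a solution if a ball is always found and the solution succeeds at the time of stopping.
Its running time and its memory are bounded.

The following proof combines the argument for open games \cite{GaleStewart} with the compactness of the set of consistent parameters.
For known systems, the passage from controllability to robust feedback goes back to \cite{Kellett} in discrete time.

\begin{theorem}\label{thm:finite}
Let $f$ be continuous and $\Omega_\theta$ compact.
\begin{enumerate}
\item There is a controller under which every solution of (\ref{eq:system}) with $x(0)\in X_0$ and $\theta\in\Omega_\theta$ succeeds at some time if and only if, for some $\delta>0$, a finite controller succeeds along all $\delta$-perturbed solutions starting in $X_0$.
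\item Suppose that $f(0,0,\theta)=0$ for all $\theta$.
There are a controller and a class $\mathcal{KL}$ function $\beta$ with $\norm{x(t)}\le\beta(\norm{x(0)},t)$ for all $\theta$, $x(0)$ and $t$ if and only if there are $\Delta_j>0$ $(j\in\mathbb{Z})$, with $\Delta_j\to0$ as $j\to-\infty$, such that a finite controller as above exists for each of the triples
\[
X_0=\overline{B}(0,2^j),\quad\mathcal{N}=B(0,2^{j-1}),\quad\mathcal{W}=B(0,\Delta_j).
\]
\end{enumerate}
\end{theorem}

\proof
In the first assertion, only the existence of the finite controller requires proof.
For a nonempty compact $Z\subset\Omega_\theta$, call $(x,Z)$ \emph{good with margin $\delta>0$} if some decision tree succeeds along all $\delta$-perturbed solutions that start in $\overline{B}(x,\delta)$ and whose nominal parameter is within $\delta$ of $Z$.
If $x\in\mathcal{N}$, then $(x,Z)$ is good.

Let $x\in\mathcal{W}$, fix $u$, and let
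\[
Y=f(x,u,Z),\qquad Z_y=\{\theta\in Z:f(x,u,\theta)=y\}\quad(y\in Y).
\]
We show that $(x,Z)$ is good if every $(y,Z_y)$ is good, say with margin $\delta_y$.
By compactness, there is $r_y\in(0,\delta_y/2)$ such that
\begin{equation}
\theta'\in Z,\ \norm{f(x,u,\theta')-y}\le2r_y\ \Rightarrow\ \mathrm{dist}(\theta',Z_y)\le\delta_y/2 .
\label{eq:usc}
\end{equation}
Choose rational balls $B_y$ with $y\in B_y\subset B(y,r_y)$.
Finitely many of them cover $Y$.
These also cover the closed $\gamma$-neighborhood of $Y$, for some $\gamma>0$ smaller than all the corresponding $r_y$.
By uniform continuity, there are a rational input $u'$ and $\delta\in(0,\gamma)$ such that $\overline{B}(x,\delta)\subset\mathcal{W}$ and the following holds: if a $\delta$-perturbed solution starts in $\overline{B}(x,\delta)$ with the input $u'$, and its nominal parameter $\theta$ is within $\delta$ of $\theta'\in Z$, then $\norm{\widehat{x}(1)-f(x,u,\theta')}\le\gamma$.
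The measurement $\widehat{x}(1)$ then lies in one of the selected balls.
For any such ball $B_y$, we have $\norm{x(1)-y}\le\delta+r_y\le\delta_y$, and (\ref{eq:usc}) gives $\mathrm{dist}(\theta,Z_y)\le\delta_y$.
Since $\delta\le\delta_y$, the tree of $(y,Z_y)$ completes the task.
Thus $(x,Z)$ is good.

Take a controller under which all solutions succeed, and suppose that $(x(0),\Omega_\theta)$ is not good for some $x(0)\in X_0$.
We construct pairs $(x(t),Z_t)$ that are not good, with $\Omega_\theta=Z_0\supset Z_1\supset\cdots$, such that every $\theta\in Z_t$ generates the history $x(0),\ldots,x(t)$.
Given the pairs up to time $t$, none of their states is in $\mathcal{N}$.
The solutions for $\theta\in Z_t$ must succeed later, so $x(t)\in\mathcal{W}$.
The preceding paragraph, applied to the input $u(t)$, provides the next pair.
For $\theta\in\bigcap_tZ_t$, the state never enters $\mathcal{N}$, a contradiction.
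Hence every $(x,\Omega_\theta)$ with $x\in X_0$ is good, with some margin $\delta_x$.
Cover $X_0$ by finitely many rational balls, each contained in some $B(x,\delta_x/2)$, and attach the corresponding trees.
For small $\delta$, this is the required finite controller.

In the second assertion, the necessity follows from the first with $\Delta_j=2\beta(2^j,0)$.
For the sufficiency, apply $u=0$ whenever the state is zero.
Otherwise, take the least $j$ with $\norm{x(0)}\le2^j$, and run the finite controllers with the indices $j,j-1,\ldots$ in turn.
At a nonzero state, only finitely many of them can stop without applying an input.
Once the one with the index $i$ has started, the norm of the state never exceeds $\sup_{l\le i}\Delta_l$.
It starts, unless zero has been reached, within a time that depends only on $i$ and $j$.
These are uniform global stability and uniform attractivity, which together give a $\mathcal{KL}$ bound.
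\qed

A small change of $f$ on a compact set can be regarded as a disturbance.
Hence the first property in Theorem~\ref{thm:finite} is an open condition on $f$, and the second is a Borel condition.

\section{Conclusion}
In this paper, every finite game on real numbers with an analytic winning set has been realized as an adaptive regulation problem and as an adaptive stabilization problem for a smooth scalar system with one unknown parameter.
It follows that, for arbitrary causal controllers, no projective condition is necessary and sufficient for either objective, and that the answer for a computable system may depend on the axioms of set theory.
A minimal condition of the kind sought in \cite{Hanba} does exist for exact regulation of quasianalytic systems, for regulation to an open set, and for uniform stabilization.

The systems constructed here are not models of physical plants.
They rely on exact measurements and on the absence of disturbances, and the stability obtained for $\fstb$ is not uniform in the parameter.
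Their role is to show that a general existence theory of adaptive control cannot be based on smoothness and the parameter-by-parameter definitions alone.
Either the class of systems, the objective, or the class of controllers has to be restricted.

We have not determined the complexity of the two problems when the controller is required to be continuous and finite-dimensional.
Nor do we know an efficient way of constructing the finite controllers of Theorem~\ref{thm:finite}.

\end{document}
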